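# Exceptional directions for empirical likelihood inference in the monotone index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how smooth the covariate density must be for the empirical likelihood test of Otsu, Takahata and Xu (2019). We consider bounded covariates, bounded strictly increasing links, errors with a bounded conditional moment of order above two, and a recentered bootstrap computed at the null value. If the density is bounded away from zero and infinity on a convex support, no smoothness is needed unless the true index lies in a set of directions of zero length, whatever the number of covariates. If such a density is Hölder of order $s>1/2$, this set is empty. For $s<1/2$ its Hausdorff dimension is at most $1-2s$. An example with normal errors attains this bound, and its null rejection probability tends to one along a subsequence. If the density may vanish, even at a single boundary point, Lipschitz continuity excludes exceptional directions but no Hölder condition of lower order does.

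## 1. Introduction

Monotone index models are attractive because the unknown link can be fitted by isotonic regression, which has no bandwidth. Balabdaoui, Groeneboom and Hendrickx (2019) obtained a $\sqrt n$-consistent estimator of the index by plugging this fit into a score equation. They assumed a continuously differentiable link and a differentiable covariate density bounded away from zero. Otsu, Takahata and Xu (2019) (hereafter OTX) built an empirical likelihood test on the same score. Since the test statistic uses the score only at the null value, they could dispense with smoothness of the link. They kept the requirement that the covariate density have a bounded derivative.

This requirement controls one function, the conditional mean $m$ of the covariates given the index. Isotonic residuals are orthogonal to functions that are constant on the level sets of the fit, and $m$ must be close to such a function. Arguments of this kind usually require Lipschitz continuity or bounded variation (e.g., Huang, 2002; Mukherjee and Sen, 2019). The lowest smoothness we know of is in Söhl (2015), who treated linear functionals of the Grenander estimator with Hölder weights of order above $1/2$.

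In an index model, however, $m$ is obtained by integrating the covariate density over hyperplanes, and this operation gains smoothness in most directions. We therefore ask for how many true directions the test can fail when the density is rough. For densities bounded away from zero and infinity on a convex set, and Hölder of order $s<1/2$, we show that the largest possible Hausdorff dimension of the set of such directions is exactly $1-2s$. We also show that, for densities which may vanish, the derivative condition of OTX cannot be weakened to any Hölder condition of order below one.

The upper bound combines two tools. The first is a finite sample inequality for isotonic residuals, proved below, which holds for all monotone links and reaches Sobolev smoothness $1/2$ without a logarithmic loss. The second is the method of Kaufman (1968), Falconer (1982) and Peres and Schlag (2000) for bounding exceptional sets of projections, which we localize to handle the ends of the index range. Sharp examples for projections go back to Kaufman and Mattila (1975). Here a rough projection is not enough: our example makes $m$ oscillate in phase with a single link in many directions at once.

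Section 2 states the results and Section 3 describes the example. The proofs are in the appendix.

## 2. Main result

Consider the model
$$Y=\psi_0(X'\alpha_0)+\epsilon,\qquad E[\epsilon|X]=0, \tag{1}$$
where $\alpha_0$ is a unit vector in $\mathbb R^d$, $d\ge2$, and $X$ has a Lebesgue density $p$ with bounded support. Let the columns of $J$ be an orthonormal basis of $\alpha_0^\perp$. OTX use the Jacobian of a parameterization of the sphere, but the statistics $\ell$ and $\ell^*$ below do not depend on the basis. Write
$$U=X'\alpha_0,\qquad Z=J'X,\qquad m(u)=E[Z|U=u],\qquad \zeta=Z-m(U),$$
and let $f$ and $F$ be the density and distribution function of $U$.

Let $\hat\psi$ be the isotonic regression of $Y_i$ on $U_i$, and put $\hat g_i=Z_i\{Y_i-\hat\psi(U_i)\}$. The statistic of OTX is
$$\ell=-2\max\Big\{\sum_{i=1}^n\log(nw_i):\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_i\hat g_i=0\Big\}.$$
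Put $T=n^{-1/2}\sum_i\hat g_i$ and $\hat V=n^{-1}\sum_i\hat g_i\hat g_i'$. Let $T^*$ be the version of $T$ computed from $n$ draws with replacement, with the link refitted. The recentered bootstrap statistic of Hjort, McKeague and Van Keilegom (2009) is
$$\ell^*=(T^*-T)'\hat V^{-1}(T^*-T).$$
OTX evaluate it at an estimated index. We evaluate it at the null value, and all our bootstrap statements refer to this version.

**Assumption A.** *The sample is iid from (1). The link $\psi_0$ is strictly increasing and bounded on the support of $U$. Moreover $E[\epsilon^2]>0$, and $E[|\epsilon|^q|X]$ is bounded for some $q>2$.*

Since $X$ has a density, $V=E[\epsilon^2ZZ']$ and $\Sigma=E[\epsilon^2\zeta\zeta']$ are nonsingular. We call $\alpha_0$ *regular* for $p$ if, for every link and error distribution satisfying Assumption A,
$$\ell\xrightarrow{d}G'V^{-1}G\ \text{ with }G\sim N(0,\Sigma),\qquad \sup_x|P^*\{\ell^*\le x\}-P\{\ell\le x\}|\xrightarrow{p}0, \tag{2}$$
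where $P^*$ is the conditional probability given the data. (Theorem 1 of OTX prints $V$ in the limit, while its proof gives $V^{-1}$.) Let $\mathcal E(p)$ be the set of directions that are not regular. We write $\mathcal H^t$ and $\dim$ for Hausdorff measure and dimension. Hölder conditions are imposed on the support only, and order zero means continuity.

**Theorem 1.** *Let $p$ be a density on $\mathbb R^d$ with bounded support.*

*(i) Suppose the support is convex and $p$ is bounded away from zero and infinity on it. Then $\mathcal H^1(\mathcal E(p))=0$. If $p$ is also Hölder of order $s\in(0,1]$, then $\dim\mathcal E(p)\le1-2s$ for $s\le1/2$, and $\mathcal E(p)$ is empty for $s>1/2$.*

*(ii) Without the conditions in (i), $\mathcal H^2(\mathcal E(p))=0$ if $p$ is square integrable, and $\mathcal E(p)$ is empty if $p$ has bounded variation on $\mathbb R^d$.*

**Remark 1.** The sphere has dimension $d-1$. Thus almost every direction is regular in (i), and the same holds for any square integrable $p$ when $d\ge3$. Neither the density nor the link needs to be continuous. A density with a bounded derivative on a bounded convex support has bounded variation, so (ii) covers all the designs allowed by OTX.

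**Remark 2.** The proof shows that $T=n^{-1/2}\sum_i\zeta_i\epsilon_i+o_p(1)$. Strict monotonicity matters for this expansion. Let $\mathbb D$ be a Brownian motion on $[0,1]$ minus its greatest convex minorant. With a constant link, independent $N(0,1)$ errors and a smooth $m$, Donsker's theorem shows that the last term of (6) below converges in distribution to $-\int\mathbb D(F(u))m'(u)du$. See Jankowski (2014) for the analogous effect in density estimation.

The next theorem shows how far these conditions can be relaxed.

**Theorem 2.** *Let $d\ge2$, and consider either case (a), $0\le s<1/2$ and $t=1-2s$, or case (b), $0\le s<1$ and $t=1-s$. There exist*

- *a density $p$ with compact convex support, Hölder of order $s$, which is bounded away from zero in case (a) and positive except at one boundary point in case (b),*
- *a strictly increasing link $\psi_0$,*
- *a set $\mathcal A$ of directions with $\dim\mathcal A\ge t$, and sample sizes $n_k\to\infty$,*

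*with the following property. If $\alpha_0\in\mathcal A$ and $\epsilon\sim N(0,1)$ is independent of $X$, then Assumption A holds and, along $n=n_k$,*
$$\ell\xrightarrow{p}\infty,\qquad \ell^*/\ell\xrightarrow{p}(\sqrt2-1)^2$$
*under the joint law of the data and the resample. The example can be arranged so that $\psi_0$ is infinitely differentiable, or so that it is absolutely continuous with $\psi_0'\ge1$.*

**Remark 3.** Along $n_k$, the bootstrap test at any fixed level rejects the true null with probability tending to one. So does any test that compares $\ell$ with a critical value bounded in probability. The factor $\sqrt2$ arises because resampling doubles the local variance of the cumulative sum diagram, as in Sen, Banerjee and Woodroofe (2010).

**Remark 4.** In case (a), the two theorems give $\dim\mathcal E(p)=1-2s$. Taking $s=0$ shows that the exponent in $\mathcal H^1(\mathcal E(p))=0$ cannot be lowered. Case (b) and Theorem 1 (ii) show that Lipschitz continuity is the weakest Hölder condition that makes every direction regular when the density may vanish. We do not determine the largest dimension for vanishing densities, nor whether $\mathcal E(p)$ is empty at $s=1/2$ in Theorem 1 (i).

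## 3. Example

This section defines the data generating process of Theorem 2. The link alternates between gentle and steep stretches. Cumulated isotonic residuals are nonnegative, and they are large only on the gentle stretches. The density is chosen so that a coordinate of $m$ moves in the same direction on all gentle stretches of a given scale. Their contributions to $T$ then add up.

**Scales.** Let $\mathcal X$ be the set of $x$ with $|x|\le1$ whose angle with the first coordinate vector is at most $\pi/6$. Put $\alpha_\varphi=(\cos\varphi,\sin\varphi,0,\dots,0)'$. For $\varphi\in[0,0.1]$ and $x\in\mathcal X$ we have $|x|/2\le x'\alpha_\varphi\le|x|$.

Let $u_k=8^{-k}$ and $I_k=[u_k,(1+1/k)u_k]$ for $k\geq 1$. Starting from a large constant $n_0$, choose $r_k$ recursively so that $u_k/(kr_k)$ is an integer and
$$\lambda_k:=\log(1/r_k)\ge\exp(8^k+n_{k-1}). \tag{3}$$
Set $\mu_k=1$ in case (a) and $\mu_k=r_k^s/\lambda_k$ in case (b). Set $a_k=e^{-1/r_k}$ for the smooth link and $a_k=1$ for the link with $\psi_0'\ge1$. Finally, put
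$$A_k=\lambda_k(\mu_kr_k)^{1/2},\qquad\Delta_k=\mu_kr_k^{1-2s}\lambda_k^7,\qquad n_k=\lceil(k^2a_k^2\mu_ku_k^{d-1}r_k^3)^{-1}\rceil .$$
In both cases $\log(1/\Delta_k)\sim t\lambda_k$ and $\Delta_k\ge\lambda_k^6r_k$.

**Density.** Let $w$ be a smooth, odd, 1-periodic function that vanishes near the integers and has $w'=1$ on $[1/4,3/4]$. Put $w_k(u)=w(u/r_k)1\{u\in I_k\}$. For $y\in\mathbb R^{d-1}$ let $\chi(y)=y_1\chi_0(y)$, where $\chi_0\ge0$ is smooth, radial, not identically zero and supported in $|y|\le1/4$. For integers $j$ with $0\le j\Delta_k\le0.2$, let $h_{kj}$ be the function
$$w_k(x_1)\,\chi\big((x_2,\dots,x_d)/u_k\big)$$
rotated through the angle $j\Delta_k$ in the $(x_1,x_2)$ plane. It integrates to zero and is supported in $\mathcal X\cap\{u_k\le|x|\le4u_k\}$.

Let $b(x)$ equal $\mu_k$ for $u_k\le|x|\le4u_k$ and $\mu_1$ for $|x|\ge1/2$, with linear interpolation in $|x|$ elsewhere. On $\mathcal X$ define
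$$p\propto b+\sum_k\pi_k,\qquad\pi_k=A_k\sum_j\sigma_{kj}h_{kj},$$
where the signs $\sigma_{kj}=\pm1$ are chosen in Appendix A.2.

**Link.** Let $\omega$ be smooth and 1-periodic, positive on $(0,1/4)\cup(3/4,1)$ and zero elsewhere in $[0,1]$, with all derivatives vanishing at the integers. Define
$$\psi_0'(u)=a(u)+\sum_kk^2a_k\,\omega(u/r_k)1\{u\in I_k\}.$$
If $a_k=1$, take $a\equiv1$. The sum is then integrable because $\sum_kk^2|I_k|<\infty$. If $a_k=e^{-1/r_k}$, take $a$ smooth, positive except at zero, and at most $a_k$ on $I_k$. Then $\psi_0$ is infinitely differentiable.

**Directions.** Let
$$\mathcal A=\{\alpha_\varphi:\ \varphi\in[0,0.1],\ \operatorname{dist}(\varphi,\Delta_k\mathbb Z)\le r_k/\lambda_k\text{ for all }k\}.$$

## Appendix A. Mathematical appendix

The letters $c$ and $C$ denote positive constants that may change between lines, and $\asymp$ denotes equality up to such constants.

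### A.1. Proof of Theorem 1

We first prove an inequality for fixed designs. We then derive two sufficient conditions for regularity, and bound the set of directions where they fail.

**Step 1: isotonic residuals.** Let $\theta_1\le\dots\le\theta_n$ be constants, with $\theta_j=-\infty$ for $j<1$ and $\theta_j=\infty$ for $j>n$. Let $(\epsilon_i,\zeta_i)$ be centered and independent across $i$. Let $(W_1,\dots,W_n)$ be independent of them, with $W_i\ge1$. Suppose that $\theta_n-\theta_1$, $E|\epsilon_i|^q$, $|\zeta_i|$ and $EW_i^q$ are at most $C_0$.

Let $\hat\theta$ be the $W$-weighted isotonic regression of $y_i=\theta_i+\epsilon_i$, and put $D_i=\sum_{j\le i}W_j(y_j-\hat\theta_j)$. Recall that $\hat\theta$ is given by the min-max formula, and that $D_i$ is the height of the cumulative sum diagram above its greatest convex minorant (Robertson, Wright and Dykstra, 1988, ch. 1). In particular $D_i\ge0$, with equality at the end of each level set of $\hat\theta$.

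Define
$$L_i=\max\{L\in\mathbb N:\ \theta_{i+L-1}-\theta_{i-L+1}\le L^{-1/2}\},\qquad\Lambda=\max_iL_i,\qquad\delta_i=\min(i,n+1-i).$$
Then $1\le L_i\le\delta_i$. Also $|L_{i+1}-L_i|\le1$, because $L-1$ is admissible at $i\pm1$ whenever $L\ge2$ is admissible at $i$.

Partition $\{1,\dots,n\}$ from the left into cells $Q_1,Q_2,\dots$, where a cell starting at $i$ has $\lceil L_i/2\rceil$ elements. Put $Q_k^+=Q_k\cup Q_{k+1}$, with $Q_k^+=Q_k$ for the last cell. By the preceding properties, $L_i\asymp|Q_k|$ on $Q_k^+$, the $\delta_i$ are mutually comparable on $Q_k^+$, and $|Q_k^+|\le2\Lambda$.

**Lemma 1.** *With $C$ depending only on $C_0$, $q$ and $d$:*

*(a) $E(\hat\theta_i-\theta_i)^2\le C/L_i$ and $ED_i\le CL_i^{1/2}$.*

*(b) $E\sum_i(\hat\theta_i-\theta_i)^2+E|\sum_iW_i\zeta_i(\hat\theta_i-\theta_i)|\le Cn^{1/3}$.*

*(c) For any nonrandom $c_1,\dots,c_n\in\mathbb R^{d-1}$,*
$$E\Big|\sum_iW_ic_i(y_i-\hat\theta_i)\Big|\le C\sum_k\Omega_k,\qquad\Omega_k^2=\min_z\sum_{i\in Q_k^+}|c_i-z|^2 .$$

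The first bound in (a) follows the argument of Zhang (2002). The second is a local bound of the Kiefer and Wolfowitz (1976) type.

*Proof.* Let $S_l$ be the sum of $W_j\epsilon_j$ over $l$ consecutive indices, counted in either direction from a fixed index. The inequalities of Doob, Burkholder and Minkowski give
$$\big\|\max_{l\le L}|S_l|\big\|_q\le CL^{1/2}. \tag{4}$$
The same holds with $\zeta_j$ in place of $\epsilon_j$.

(a) Write $L=L_i$. The min-max formula and $W_j\ge1$ give $\hat\theta_i\le\theta_{i+L-1}+\max_{l\ge L}|S_l|/l$, where the sums run leftward from $i+L-1$. Applying (4) on dyadic ranges of $l$ bounds the $L^2$ norm of this maximum by $CL^{-1/2}$. Together with the symmetric lower bound, this proves the first claim.

Let $(i_0,i_1]$ be the level set containing $i$. Then
$$D_i=\sum_{i_0<j\le i}W_j(y_j-\hat\theta_i)=\sum_{i<j\le i_1}W_j(\hat\theta_i-y_j). \tag{5}$$
Put $\kappa=(L+1)^{-1/2}/2$. By maximality of $L$, either $\hat\theta_i-\theta_{i-L}\ge\kappa$ or $\theta_{i+L}-\hat\theta_i\ge\kappa$. On the first event, the first expression in (5) gives
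$$D_i\le|\hat\theta_i-\theta_i|\sum_{i-L<j\le i}W_j+\max_l\{|S_l|-\kappa(l-L)_+\}_+,$$
with sums running leftward from $i$. The first term has mean at most $CL^{1/2}$ by the Cauchy–Schwarz inequality. So does the maximum over $l\le2L$, by (4).

For $2^jL<l\le2^{j+1}L$ with $j\ge1$, we have $\kappa(l-L)\ge c2^jL^{1/2}$. Since $(x-y)_+\le x^q/y^{q-1}$, this range contributes at most $C2^{j(1-q/2)}L^{1/2}$ to the mean. These bounds are summable because $q>2$. The second event is handled in the same way with the second expression in (5).

(b) The finite differences $\theta_{i+L-1}-\theta_{i-L+1}$ sum over $i$ to at most $2LC_0$. Hence $\#\{i:L_i<L\}\le CL^{3/2}$, and dyadic summation gives $\sum_i1/L_i\le Cn^{1/3}$. This bounds both the first term in (b) and the number of cells.

On a cell $Q=[i_0,i_1]$, the supremum and total variation of $\hat\theta-\theta$ are bounded by a multiple of
$$|\hat\theta_{i_0}-\theta_{i_0}|+|\hat\theta_{i_1}-\theta_{i_1}|+\theta_{i_1}-\theta_{i_0}.$$
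This has $L^2$ norm at most $C|Q|^{-1/2}$. Summation by parts and (4) show that each cell contributes at most $C$ to the second term in (b).

(c) Let $\bar c_k$ be the unweighted mean of $c_i$ on $Q_k$. The sum equals
$$\sum_k\sum_{i\in Q_k}W_i(c_i-\bar c_k)\epsilon_i+\sum_k\sum_{i\in Q_k}W_i(c_i-\bar c_k)(\theta_i-\hat\theta_i)+\sum_k(\bar c_k-\bar c_{k+1})D_{\max Q_k},$$
where the last cell is omitted from the third sum. In each sum, the $k$th term has expected norm at most $C\Omega_k$. For the first this follows from orthogonality, and for the second from (a) and the Cauchy–Schwarz inequality. For the third, use (a) and $|\bar c_k-\bar c_{k+1}|\le C\Omega_k|Q_k|^{-1/2}$. ∎

**Step 2: conditions for regularity.** Write $\alpha=\alpha_0$ and $\mathbf p(x)=(1,x')'p(x)$. Let $R\mathbf p(u)$ be the integral of $\mathbf p$ over $\{x:x'\alpha=u\}$, so that $(f,fm)$ is a linear image of $R\mathbf p$. Set $m=0$ where $f=0$, and let $\tilde m=m\circ F^{-1}$.

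**Lemma 2.** *The direction $\alpha$ is regular if $R\mathbf p$ has a version of bounded variation, or if for some $\gamma\in(0,1)$*
$$\mathcal I_\gamma:=\iint_{0<x<y<1}\frac{|\tilde m(x)-\tilde m(y)|^2}{(y-x)^2}\{x\wedge(1-y)\}^\gamma\,dx\,dy<\infty .$$

*Proof.* Let $W_i$ be identically one, or the bootstrap multiplicities. The corresponding score $T^W$, which is $T$ or $T^*$, satisfies
$$\sqrt n\,T^W=\sum_iW_i\zeta_i\epsilon_i-\sum_iW_i\zeta_i\{\hat\psi^W(U_i)-\psi_0(U_i)\}+\sum_iW_im(U_i)\{Y_i-\hat\psi^W(U_i)\}. \tag{6}$$
Given $W$, the observations with $W_i>0$ form an iid sample. After sorting them by $U$, their weights are in uniformly random order, independently of the sorted data. With probability tending to one there are at least $n/2$ of them and $n^{-1}\sum_iW_i^q\le C$. So Lemma 1 applies conditionally on the unsorted vector $W$ and the ordered $U_i$.

The second sum in (6) is therefore $O_p(n^{1/3})$. To show that the third is $o_p(\sqrt n)$, it suffices to prove $\sum_k\Omega_k=o_p(\sqrt n)$ for $c_i=m(U_{(i)})$ and an iid sample, whose size we again call $n$. Since $\psi_0(U)$ has no atoms, the Glivenko–Cantelli theorem gives $\Lambda/n\xrightarrow{p}0$.

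*Bounded variation.* Suppose that a bounded function $c(\cdot)$ and a finite measure $M$ satisfy
$$f(u)|c(u)-c(u')|\le M([u\wedge u',u\vee u'])\quad\text{whenever }f(u)f(u')>0. \tag{7}$$
Put $c_i=c(U_{(i)})$ and $o_i=\max_{|j-i|\le2\Lambda}|c_i-c_j|$. If $H_k$ is the interval spanned by the $U_{(i)}$ with $i\in Q_k^+$, then $\Omega_k^2\le M(H_k)\sum_{i\in Q_k^+}o_i/f(U_{(i)})$. No point lies in more than two of the $H_k$. Hence
$$\sum_k\Omega_k\le2\Big\{M(\mathbb R)\sum_i\frac{o_i}{f(U_{(i)})}\Big\}^{1/2}. \tag{8}$$
Note that $E[1/f(U)]$ is at most the length of the range of $U$.

Since $m$ is bounded,
$$f(u)|m(u)-m(u')|\le C|R\mathbf p(u)-R\mathbf p(u')|. \tag{9}$$
For the right-continuous version of $R\mathbf p$, this gives (7) with $c=m$. Moreover $\tilde m$ is almost surely continuous at $F(U)$. For any $\eta>0$, with probability tending to one, each $o_i$ is at most the oscillation of $\tilde m$ within distance $\eta$ of $F(U_{(i)})$. The law of large numbers, followed by dominated convergence as $\eta\to0$, shows that (8) is $o_p(\sqrt n)$.

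*Finite $\mathcal I_\gamma$.* We have $\Omega_k^2\le|Q_k^+|\sum|c_i-c_j|^2/(j-i)^2$, with the sum over $i<j$ in $Q_k^+$. Also $\sum_i(\delta_i/n)^{-\gamma}\le Cn$. On the event $2\Lambda\le\eta n$, the Cauchy–Schwarz inequality thus gives
$$\frac1n\Big(\sum_k\Omega_k\Big)^2\le C\sum_{i<j\le i+\eta n}\Big(\frac{\delta_i\wedge\delta_j}{n}\Big)^\gamma\frac{|c_i-c_j|^2}{(j-i)^2}.$$
The sum on the right has mean
$$n(n-1)\iint_{x<y}|\tilde m(x)-\tilde m(y)|^2\,E\Big[\Big(\frac{1+N_0\wedge N_2}{n}\Big)^\gamma\frac{1\{1+N_1\le\eta n\}}{(1+N_1)^2}\Big]dx\,dy,$$
where $(N_0,N_1,N_2)$ is multinomial with $n-2$ trials and probabilities $(x,y-x,1-y)$.

For $y-x>2\eta$ the inner expectation is exponentially small. In general, Hölder's inequality and the usual bounds for inverse binomial moments bound it by
$$C\{n^{-1}+x\wedge(1-y)\}^\gamma\{1+n(y-x)\}^{-2}.$$
The region $x\wedge(1-y)<1/n$ therefore contributes $O(n^{-\gamma})$. The upper limit of the mean is at most $C$ times the part of $\mathcal I_\gamma$ with $y-x\le2\eta$, which vanishes as $\eta\to0$.

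*Conclusion.* Under either condition, $T^W=n^{-1/2}\sum_iW_i\zeta_i\epsilon_i+o_p(1)$. Thus $T$ converges in distribution to $N(0,\Sigma)$. So does $T^*-T$ given the data, in probability, by the bootstrap central limit theorem (Bickel and Freedman, 1981). Lemma 1 (b) gives $\hat V\xrightarrow{p}V$ and $\max_i|\hat g_i|=O_p(n^{1/q}+n^{1/6})$.

The rest is the argument of Owen (1990). Whenever $\hat V\xrightarrow{p}V$ and $(1+|T|)\max_i|\hat g_i|=o_p(\sqrt n)$,
$$2\sum_i\log(1+x'\hat g_i/\sqrt n)=2x'T-\{1+o_p(1)\}x'\hat Vx$$
uniformly on $|x|\le C(1+|T|)$. For large $C$ this concave function is negative on the boundary of that ball. Its interior maximum equals $\ell$ by duality, so
$$\ell=\{1+o_p(1)\}T'\hat V^{-1}T. \tag{10}$$
The limit distribution is continuous, and (2) follows. ∎

**Step 3: averaging over directions.** Let $K$ be a smooth radial probability density supported in the unit ball of $\mathbb R^{d-1}$, and let $K_h$ be its rescaling to radius $h$. For a compactly supported $g\in L^2(\mathbb R^d)$ and a bounded Borel set $\Pi\subset\alpha^\perp$, put
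$$\Gamma(u)=\int_{\alpha^\perp}g(u\alpha+z)(1_\Pi*K_h)(z)\,dz .$$
Write $\mathcal F$ for the Fourier transform. Parseval's identity in $z$ and the Cauchy–Schwarz inequality give
$$|\mathcal F\Gamma(\tau)|^2\le C\operatorname{vol}(\Pi)\int_{\alpha^\perp}|\mathcal Fg(\tau\alpha+\eta)|^2|\mathcal FK(h\eta)|^2d\eta .$$
Let $\xi^\perp$ be the projection of $\xi$ on $\alpha^\perp$. For $j=1,2$ we obtain
$$\int|\tau|^j|\mathcal F\Gamma|^2d\tau\le C\operatorname{vol}(\Pi)\,\Phi_{j,h}(g,\alpha),\qquad\Phi_{j,h}(g,\alpha)=\int\frac{|\xi|^j|\mathcal Fg(\xi)|^2}{(1+h|\xi^\perp|)^3}d\xi . \tag{11}$$

Let $0<t\le2$, and let $\nu$ be a measure on the sphere giving mass at most $r^t$ to every ball of radius $r$. The set $\{\alpha:|\xi^\perp|\le y\}$ is covered by two balls of radius $Cy/|\xi|$. Summing over $y=2^i/h$, $i\ge0$, yields
$$\int\Phi_{j,h}(g,\alpha)\,d\nu(\alpha)\le Ch^{-t}\int|\xi|^{j-t}|\mathcal Fg(\xi)|^2d\xi . \tag{12}$$
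By Frostman's lemma (Mattila, 1995, Theorem 8.8), every Borel set of positive $\mathcal H^t$ measure carries a nonzero measure $\nu$ of this kind. So a nonnegative Borel function that is integrable for all such $\nu$ is finite outside an $\mathcal H^t$-null set.

We can now prove part (ii). Take $g=\mathbf p$, $h=1$, $j=t=2$, and let $\Pi$ be a large ball, so that $\Gamma=R\mathbf p$. Outside an $\mathcal H^2$-null set of directions, $R\mathbf p$ has a square integrable derivative. Having compact support, it has bounded variation, and Lemma 2 applies. If $p$ has bounded variation, so does $\mathbf p$. The derivative of $R\mathbf p$ is then the projection of a finite measure, for every $\alpha$.

**Step 4: proof of part (i).** Let $\mathcal X$ be the support, $[u_-,u_+]$ the range of $U$, and $\delta(u)=\min(u-u_-,u_+-u)$. Let $v(u)$ be the volume of the slice $\mathcal X_u=\{x\in\mathcal X:x'\alpha=u\}$, so that $f\asymp v$.

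For $u<u'$, dilation about a point of $\mathcal X_{u_-}$ with ratio $(u-u_-)/(u'-u_-)$ maps $\mathcal X_{u'}$ into $\mathcal X_u$. Dilation about a point of $\mathcal X_{u_+}$ with ratio $(u_+-u')/(u_+-u)$ maps $\mathcal X_u$ into $\mathcal X_{u'}$. Consequently
$$v(u)\asymp v(u')\ \text{ if }|u-u'|\le C\{\delta(u)\wedge\delta(u')\},\qquad F(u)\wedge\{1-F(u)\}\le C\delta(u)v(u).$$
Dilating a fixed ball in $\mathcal X$ in the same way shows that $\mathcal X$ contains a ball of radius $c\delta(u)$ centered on $\mathcal X_u$.

Write $\mathcal I_\gamma$ as an integral over $u<u'$, with $x=F(u)$ and $y=F(u')$. If $u'-u>\delta(u)/2$, then $y-x\ge c\{x\wedge(1-y)\}$. These pairs contribute at most $C\int_0^1x^{\gamma-1}dx<\infty$.

Every other pair lies in a *window*, meaning a component $I$ of $\{u:h\le\delta(u)\le8h\}$ for some dyadic $h\le\operatorname{diam}\mathcal X$. There are at most two windows for each $h$. Each has length at most $16h$, and on it $v\asymp v_I$ for a number $v_I\ge ch^{d-1}$. By (9), a window contributes at most
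$$C(hv_I)^\gamma v_I^{-2}\iint_{I\times I}\frac{|R\mathbf p(u)-R\mathbf p(u')|^2}{(u-u')^2}\,du\,du' . \tag{13}$$

Suppose first that $s>1/2$. Within a window, the first dilation moves points by $O(|u-u'|/h)$ and has Jacobian $1-O(|u-u'|/h)$. By the second dilation, the image of the first misses only a fraction $O(|u-u'|/h)$ of $\mathcal X_u$. Hence $|R\mathbf p(u)-R\mathbf p(u')|\le Cv_I(|u-u'|/h)^s$, and (13) is at most $Ch^\gamma$. This is summable, so every direction is regular.

For the remaining claims, enlarge $I$ by $h/2$ on each side to get $I'$, and put $B=\{x\in\mathcal X:x'\alpha\in I'\}$. This convex set has volume at most $Chv_I$ and contains a ball of radius $ch$. Its $18h$-neighborhood therefore lies in a bounded dilate of $B$. Let $\Pi$ be the $h$-neighborhood in $\alpha^\perp$ of the projection of $B$. The cylinder $I'\times\Pi$ lies within distance $18h$ of $B$, so $\operatorname{vol}(\Pi)\le Cv_I$.

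Let $g_h$ be either $\mathbf p$ or its restriction to points within $8h$ of the boundary of $\mathcal X$. In both cases the function $\Gamma$ built from $g_h$ equals $R\mathbf p$ on $I$. The double integral in (13) is thus at most $C\int|\tau||\mathcal F\Gamma|^2d\tau$. By (11) and $hv_I\ge ch^d$,
$$\mathcal I_\gamma\le C+C\sum_hh^{-d(1-\gamma)}\,h\,\Phi_{1,h}(g_h,\alpha). \tag{14}$$

Without smoothness, take $t=1$ and the restricted $g_h$. Then (12) gives $\int h\Phi_{1,h}\,d\nu\le C\|g_h\|_2^2\le Ch$.

If $p$ is Hölder of order $s\le1/2$, take any $t\in(1-2s,1)$ and $g_h=\mathbf p$. Convexity of $\mathcal X$ gives $\|\mathbf p(\cdot+y)-\mathbf p\|_2^2\le C|y|^{2s}$, so $\mathbf p$ has Sobolev smoothness $(1-t)/2$. Then (12) gives $\int h\Phi_{1,h}\,d\nu\le Ch^{1-t}$.

In either case, the series in (14) is $\nu$-integrable when $\gamma$ is close enough to one. It is therefore finite outside an $\mathcal H^t$-null set, and Lemma 2 completes the proof. ∎

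### A.2. Proof of Theorem 2

We use the notation of Section 3. We write $C_k$ for any quantity bounded by a fixed power of $8^kn_{k-1}$. By (3), $C_k\le\lambda_k^{o(1)}$.

**Step 1: the density and the set of directions.** Derivatives of $h_{kj}$ of order $i\le2$ are $O(r_k^{-i})$. Draw the signs independently and uniformly, and apply Hoeffding's inequality on a net of mesh $r_k^3$. This shows that some choice of signs satisfies
$$\|\pi_k\|_\infty+r_k\|\nabla\pi_k\|_\infty\le CA_k(\lambda_k/\Delta_k)^{1/2}=C\lambda_k^{-2}r_k^s .$$
Hence the Hölder norms of order $s$ of the $\pi_k$ are summable, and $|\pi_k|\le C\mu_k/\lambda_k\le\mu_k/2$. The $\pi_k$ have disjoint supports. The function $b$ is Lipschitz, being constant in case (a) and satisfying $\mu_k\le u_k$ in case (b). So $p$ has the stated properties.

Consider a nested construction in which each interval of level $k-1$ contains at least $M_k\geq 2$ intervals of level $k$, separated by gaps of at least $\eta_k$, where $\eta_k$ decreases to zero. Its intersection has dimension at least
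$$\liminf_k\frac{\log(M_1\cdots M_{k-1})}{-\log(M_k\eta_k)}$$
(Falconer, 2003, Example 4.6). For the angles defining $\mathcal A$ and $k\geq2$, we may take $M_k=\lfloor r_{k-1}/(\lambda_{k-1}\Delta_k)\rfloor$ and $\eta_k=\Delta_k/2$. Then $\log M_{k-1}\sim t\lambda_{k-1}$ and $-\log(M_k\eta_k)\sim\lambda_{k-1}$. Therefore $\dim\mathcal A\ge t$.

**Step 2: the shape of $m$.** Fix $\alpha_\varphi\in\mathcal A$ and let $k\to\infty$. We drop the subscript $k$ from $n,r,\lambda,\mu,A,\Delta$ and $I$. Deleting the terms $\pi_l$, $l>k$, changes the law of the sample by at most $Cn\sum_{l>k}\lambda_l^{-2}\to0$ in total variation. We delete them, and let $f$ and $m$ refer to the resulting density.

Slices with $u\in I$ lie in $u_k\le|x|\le4u_k$. On the $r$-neighborhood of $I$ we have $f=f_k\{1+o(1)\}$ uniformly, where $f_k\asymp\mu u_k^{d-1}$.

Let $J$ have first column $(-\sin\varphi,\cos\varphi,0,\dots,0)'$, followed by the last $d-2$ coordinate vectors. With $\vartheta=\varphi-j\Delta$, the contribution of $h_{kj}$ to $(f,fm)$ is a fixed multiple of $A\sigma_{kj}H_j$, where
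$$H_j(u)=\int(1,z)\,w_k(u\cos\vartheta-z_1\sin\vartheta)\,\chi\Big(\frac{(u\sin\vartheta+z_1\cos\vartheta,z_2,\dots,z_{d-1})}{u_k}\Big)dz .$$

Exactly one index $j_0$ has $|\vartheta|\le r/\lambda$. For large $k$, $H_{j_0}$ vanishes outside $I$, because $w$ vanishes near the integers. Let $e$ be the first coordinate vector of $\mathbb R^{d-1}$. Since $|w_k''|\le Cr^{-2}$ and $\int(1,z)\chi(z/u_k)dz=(0,cu_k^de)$,
$$H_{j_0}'(u)=r^{-1}\{w'(u/r)(0,cu_k^de)+O(C_k/\lambda)\}\quad\text{on }I .$$

For $j\ne j_0$ we have $|\vartheta|\ge|j-j_0|\Delta/2$. The function $w_k$ has a primitive bounded by $Cr$, so at most two integrations by parts in $z_1$ give $|H_j'|\le C_kr/\vartheta^2$. Also $H_j$ vanishes at distances greater than $|\vartheta|$ from $I$. Hence
$$\sum_{j\ne j_0}|H_j'|\le\frac{C_kr}{\Delta^2}\le\frac{C_k}{\lambda^{12}r},\qquad\sum_{j\ne j_0}\int_{I^c}|H_j'|\le\frac{C_k\lambda r}{\Delta}=o(1).$$

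The base $b$ and the terms $\pi_l$, $l<k$, contribute at most $C_k$ to the total variation of $(f,fm)$. On $I$, only $b$ among these contributes, with derivative $O(C_k\mu)$. Thus $(f,fm)$ has total variation at most $C_k$ outside $I$. On $I$, the identity $fm'=(fm)'-mf'$ gives, uniformly,
$$m'(u)=\sigma_{kj_0}S_k\{w'(u/r)e+o(1)\},\qquad S_k=\frac{cAu_k^d}{rf_k}. \tag{15}$$

**Step 3: reduction to cumulated residuals.** Let $W$ be either choice of weights in Lemma 2, and put
$$D(u)=\sum_{U_i\le u}W_i\{Y_i-\hat\psi^W(U_i)\}\ge0 .$$
Lemma 1 applies with $q=3$ and constants independent of $k$. The first two sums in (6) are $O_p(\sqrt n)$.

In the third sum, split $m=m1_{I^c}+m1_I$. The first part satisfies (7), with $M$ a multiple of the variation measure of $(f,fm)$ outside $I$ plus bounded atoms at the endpoints of $I$. By (8) it contributes $O_p(C_k\sqrt n)$. For the second part we integrate by parts. The boundary terms are $O_p(\sqrt n)$ by Lemma 1 (a). Hence
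$$T^W=-n^{-1/2}\int_ID(u)m'(u)\,du+O_p(C_k). \tag{16}$$

**Step 4: the size of $D$.** Put $N=nf_kr$, so that $N^{1/2}a_kr\asymp1/k$. Let $\rho$ be the probability limit of $n^{-1}\sum_iW_i^2$. It equals $1$ for the sample and $2$ for the resample. With probability tending to one,
$$\sum_{U_i\in H}W_i=N|H|/r+o(N),\qquad\sum_{U_i\in H}W_i^2=\rho N|H|/r+o(N), \tag{17}$$
uniformly over intervals $H$ of length at most $r$ in the $r$-neighborhood of $I$. Indeed, given $W$ with $n^{-1}\sum_iW_i^4\le C$, these sums have variance $O(N)$. Apply Chebyshev's inequality with deviation $N/k^2$ to the $O(k/r)$ cells of a grid of mesh $r/k$. The total failure probability is $O(k^5/(rN))=O(k^7r)$.

Call the middle half of each period of $w_k$ in $I$ a *gentle part*. Let $\mathcal S$ be the closure of the rest of $I$.

*The steep set.* Fix $\eta>0$. For $u\in\mathcal S$, the link rises over $[u-\eta r/2,u+\eta r/2]$ by at least a multiple of $k^2a_kr\asymp kN^{-1/2}$, the multiple depending only on $\eta$. By (17), each half of this interval contains at most $(\eta/2+o(1))N$ distinct observations. For large $k$, the index $i$ with $D(u)=D_i$ must therefore have $L_i\le\eta N$. Since $\eta$ is arbitrary, Lemma 1 (a) gives
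$$\sup_{u\in\mathcal S}E[D(u)1_{\mathcal G_k}]=o(N^{1/2}) \tag{18}$$
for events $\mathcal G_k$ of probability tending to one.

*The gentle parts.* Let $H=(u',u'+r/2]$ be a gentle part. Let $D^H$ be the analogue of $D$ for the weighted isotonic regression of the errors with $U_i\in H$ alone.

Over $H$, the global convex minorant is the minorant of the local diagram with its endpoints lowered by $D(u')$ and $D(u'+r/2)$. Up to an affine function, the local diagram of the $Y_i$ differs from that of the $\epsilon_i$ by at most $CNa_kr$, on the event (17). Taking convex minorants is a contraction in the supremum norm. Therefore
$$\sup_H|D-D^H|\le D(u')+D(u'+r/2)+CN^{1/2}/k . \tag{19}$$
Both endpoints of $H$ belong to $\mathcal S$.

Now condition on all $U_i$ and $W_i$. Because the errors are normal, the diagram defining $D^H$ can be rescaled to have vertices $(x_i,\mathbb B_H(y_i))$. Here the $\mathbb B_H$ are independent Brownian motions, and $x_i$ and $y_i$ are the cumulated fractions of $W_i$ and $W_i^2$ in $H$. The vertical scale factor is $(\sum_{U_i\in H}W_i^2)^{1/2}=(\rho N/2)^{1/2}\{1+o(1)\}$.

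By (17), both fractions cumulated up to $u$ equal $2(u-u')/r+o(1)$, uniformly in $u$ and $H$. The rescaled diagram thus differs from $\mathbb B_H$ by at most a Brownian modulus of continuity at scale $o(1)$. Using the contraction property again,
$$D^H(u)=(\rho N/2)^{1/2}\{\mathbb D_H(2(u-u')/r)+\text{error}\},$$
where the $\mathbb D_H$ are independent copies of $\mathbb D$ and the error has conditional mean absolute value $o(1)$, uniformly.

There are $|I|/r\to\infty$ gentle parts, and $0<E\int_0^1\mathbb D<\infty$. By (18), (19) and the law of large numbers,
$$\int_{\mathcal S}D=o_p(|I|N^{1/2}),\qquad\int_{I\setminus\mathcal S}D=\{c_0\sqrt\rho+o_p(1)\}|I|N^{1/2}, \tag{20}$$
where $c_0=2^{-3/2}E\int_0^1\mathbb D$.

**Step 5: conclusion.** Put
$$B_k=c_0S_k|I|(f_kr)^{1/2}\asymp\lambda u_k^{(d+3)/2}/k=\lambda^{1-o(1)} .$$
Since $w'(u/r)=1$ on the gentle parts and $C_k=o(B_k)$, equations (15), (16) and (20) give
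$$T=-\sigma_{kj_0}B_k\{e+o_p(1)\},\qquad T^*=-\sigma_{kj_0}B_k\{\sqrt2\,e+o_p(1)\}.$$
Lemma 1 (b) and the law of large numbers give $\hat V\xrightarrow{p}V$ and $\max_i|\hat g_i|=O_p(n^{1/3})$. As $B_k=O(\log n)$, (10) applies. Consequently
$$\ell/B_k^2\xrightarrow{p}e'V^{-1}e,\qquad\ell^*/B_k^2\xrightarrow{p}(\sqrt2-1)^2e'V^{-1}e .$$
Since $B_k\to\infty$, the theorem follows. ∎
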